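# Infinite-σ Limits via Taylor Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Lippert and Rifkin on Tikhonov regularization with a convex loss and a kernel of growing bandwidth $\sigma$. When $\lambda=\tilde\lambda\sigma^{-2p}$, the problem tends to a fit by polynomials of degree at most $p$, in which only the coefficients of degree exactly $p$ are penalized. Our proof describes each function by its Taylor polynomial, cut off at degree $\lfloor p\rfloor$. The least cost of a given Taylor polynomial contains no negative power of $1/\sigma$, so its limit is found by substitution, and the Taylor remainder vanishes whenever the cost stays bounded. We recover both the epi-limit of the regularization term and the limit of the solutions. The latter holds uniformly on bounded sets, with no genericity assumption on the training or test points.

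**Keywords:** Tikhonov regularization, flat limit, Taylor polynomial, kernel machines

## 1. Introduction

From examples $(x_1,\hat y_1),\dots,(x_n,\hat y_n)\in\mathbb R^d\times\mathbb R$, a kernel machine builds a predictor by minimizing

$$
n\lambda\|f\|^2+\sum_{i=1}^n v(f(x_i),\hat y_i) \tag{1}
$$

over a reproducing kernel Hilbert space (RKHS). Regularized least squares and support vector machines both have this form and differ in the loss $v$. The kernel often carries a bandwidth, $\kappa_\sigma(x,x')=\kappa(x/\sigma,x'/\sigma)$, the usual example being the Gaussian $\kappa(x,x')=e^{-\|x-x'\|^2/2}$.

As $\sigma$ grows the kernel becomes constant on the data, yet the predictor need not become constant if $\lambda$ shrinks as well. Keerthi and Lin (2003) found a linear limit for Gaussian support vector machines, and Lippert and Rifkin (2006a) found polynomial limits for Gaussian least squares. The general result is due to Lippert and Rifkin (2006b), cited below as LR. It has two parts. With $\lambda=\tilde\lambda\sigma^{-2p}$, the regularization term epi-converges to a penalty that is finite only on polynomials of degree at most $p$ (their Theorem 12). The solutions converge to the solution of the limiting problem when that is unique (their Theorem 14).

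The difficulty is that the kernel matrix degenerates, so that its inverse diverges at several different rates. We prove both parts without expanding that matrix or its inverse.

Two observations suffice. The first is that the *least cost of a prescribed Taylor polynomial* of degree at most $p$ is an explicit quadratic form, continuous at $1/\sigma=0$. The second is that a function of bounded cost has a *vanishing Taylor remainder*. Both are proved in Lemma 3, by an orthogonal projection and the Cauchy–Schwarz inequality. Each part of the theorem then follows directly from that lemma.

## 2. Notation

We fix $p\ge0$ and $\tilde\lambda>0$, and put $s=1/\sigma$ and $\mu=n\tilde\lambda$. Limits are taken as $s\to0^+$, possibly along a sequence. For functions of $x$, convergence means uniform convergence on every bounded subset of $\mathbb R^d$.

### 2.1 Data and Loss

Write $X$ for the training points, $f(X)\in\mathbb R^n$ for the values of $f$ on them, and $K_s$ for the matrix with entries $\kappa(sx_i,sx_j)$. The loss term of (1) is $V(f(X))$, where $V(y)=\sum_i v(y_i,\hat y_i)$. We assume only that $V:\mathbb R^n\to\mathbb R$ is convex, hence continuous, and bounded below. This includes every loss admitted by LR. A dot marks a minimizer.

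### 2.2 Polynomials

For a multi-index $I$, let $x^I=\prod_a x_a^{I_a}$, $|I|=\sum_a I_a$ and $I!=\prod_a I_a!$. Let $\mathcal P$ be the finite-dimensional space of polynomials $q=\sum_{|I|\le p}q_Ix^I$, with the Euclidean norm on coefficients. For a power series $f$ about the origin, $Tf\in\mathcal P$ is the sum of its terms of degree at most $p$. We call $X$ *unisolvent* if its points are distinct and no nonzero member of $\mathcal P$ vanishes on all of them.

### 2.3 Kernels

Throughout, $\kappa$ is *valid* in the sense of LR: near the origin it is the sum of an absolutely convergent series

$$
\kappa(x,x')=\sum_{I,J}M_{IJ}\,x^Ix'^J, \tag{2}
$$

and all finite principal submatrices of $M$ are symmetric positive definite. We write $M_p$ for the submatrix indexed by $|I|,|J|\le p$.

Validity says that $M$ defines an inner product on finitely supported sequences. Let $E$ be the completion of that space. The coordinate vectors $e_I$ span a dense subspace of $E$, and

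$$
\langle e_I,e_J\rangle=M_{IJ}.
$$

Choose $\rho>0$ so that (2) holds, with absolute convergence, for $\|x\|_\infty,\|x'\|_\infty\le2\rho$. The terms $M_{II}(2\rho)^{2|I|}$ are then bounded. Hence $\rho^{|I|}\|e_I\|=O(2^{-|I|})$, and

$$
S=\sum_I\rho^{|I|}\|e_I\|<\infty .
$$

**Lemma 1** *On the box $B_s=\{x:s\|x\|_\infty\le\rho\}$, the kernel $\kappa_\sigma$ has an RKHS $\mathcal H_s$, whose elements and norm are*

$$
f_w(x)=\sum_I\langle w,e_I\rangle(sx)^I,\qquad \|f_w\|_s=\|w\|\qquad(w\in E). \tag{3}
$$

**Proof** Since $S<\infty$, the series $\Phi(x)=\sum_I(sx)^Ie_I$ converges absolutely on $B_s$. We have $f_w(x)=\langle w,\Phi(x)\rangle$ and $\langle\Phi(x),\Phi(x')\rangle=\kappa_\sigma(x,x')$. If $f_w=0$, all its coefficients vanish, so $w=0$. Thus (3) defines a Hilbert space of functions. It contains $\kappa_\sigma(\cdot,x)=f_{\Phi(x)}$, whose inner product with $f_w$ is $f_w(x)$. This is the reproducing property. ■

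The boxes $B_s$ exhaust $\mathbb R^d$, and we always take $s$ small enough that $X\subset B_s$. Nothing is lost if the kernel has an RKHS on a larger domain. On either domain, the representer theorem (Schölkopf et al., 2001) gives the solution of (1) as $\sum_i c_i\kappa_\sigma(x_i,\cdot)$, where $c$ minimizes $n\lambda c^tK_sc+V(K_sc)$.

## 3. Taylor-Based Formulation

In this section we compare the *cost* $N_s(f)=s^{2p}\|f\|_s^2$ with a quadratic form in $Tf$. The regularization term of (1) is $\mu N_s(f)$.

**Definition 2** *For $q\in\mathcal P$ and $s\ge0$, with $0^0=1$, let*

$$
R_s(q)=\sum_{|I|,|J|\le p}s^{p-|I|}\,s^{p-|J|}\,[M_p^{-1}]_{IJ}\,q_Iq_J .
$$

No exponent is negative, so $R_s(q)$ is jointly continuous in $(s,q)$, including at $s=0$. If $p\notin\mathbb Z$, then $R_0=0$. If $p\in\mathbb Z$, only the terms with $|I|=|J|=p$ survive. In that case, label the indices of degree below $p$ by $a$ and those of degree $p$ by $b$. Block elimination gives the matrix of the surviving form as

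$$
[M_p^{-1}]_{bb}=(M_{bb}-M_{ba}M_{aa}^{-1}M_{ab})^{-1},
$$

the subtracted term being absent when $p=0$. So $R_0$, extended by $\infty$ outside $\mathcal P$, is the penalty $R_p^\kappa$ of LR's Definition 11.

**Lemma 3** *Let $q\in\mathcal P$.*

*(a) For $s>0$, the minimum of $N_s(f)$ over $f\in\mathcal H_s$ with $Tf=q$ is $R_s(q)$. We denote the minimizer by $L_sq$.*

*(b) If $f_s\in\mathcal H_s$ and $N_s(f_s)$ stays bounded, then $f_s-Tf_s\to0$.*

*(c) $L_sq\to q$ and $N_s(L_sq)\to R_0(q)$.*

**Proof** (a) Put $z_I=s^{-|I|}q_I$. By (3), $Tf_w=q$ means that $\langle w,e_I\rangle=z_I$ for $|I|\le p$. One solution is

$$
\dot w=\sum_{|I|\le p}[M_p^{-1}z]_I\,e_I .
$$

Any other differs from $\dot w$ by a vector orthogonal to these $e_I$, and so has larger norm. Finally, $s^{2p}\|\dot w\|^2=s^{2p}z^tM_p^{-1}z=R_s(q)$.

(b) Let $k=\lfloor p\rfloor+1>p$. For $x\in B_s$, put $\theta=s\|x\|_\infty/\rho\le1$. Then $|(sx)^I|\le\theta^k\rho^{|I|}$ whenever $|I|\ge k$. For $f=f_w$, Cauchy–Schwarz gives

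$$
|f(x)-Tf(x)|\le\sum_{|I|\ge k}\|w\|\,\|e_I\|\,\theta^k\rho^{|I|}
\le S\left(\frac{\|x\|_\infty}{\rho}\right)^{k}s^{k-p}\sqrt{N_s(f)} .
$$

The claim follows because $s^{k-p}\to0$.

(c) By (a), $N_s(L_sq)=R_s(q)\to R_0(q)$. Now apply (b) to $L_sq$. ■

## 4. Epi-limits of the Regularization Term

We now prove the first part of the theorem, using the same notion of limit as LR (see also Rockafellar and Wets, 2004, chap. 7).

**Definition 4** *Functions $F_s:\mathbb R^n\to(-\infty,\infty]$ epi-converge to $F$ if, for each $y$,*

1. *$\liminf F_s(y_s)\ge F(y)$ for every family $y_s\to y$;*
2. *$\limsup F_s(y_s)\le F(y)$ for some family $y_s\to y$.*

**Theorem 5** *Let $X$ be unisolvent. Then $K_s$ is invertible for small $s$, and $F_s(y)=s^{2p}y^tK_s^{-1}y$ epi-converges to*

$$
F(y)=\begin{cases}R_0(q)&\text{if }y=q(X)\text{ with }q\in\mathcal P,\\ \infty&\text{otherwise.}\end{cases}
$$

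**Proof** The points are distinct, so there are polynomials $\ell_1,\dots,\ell_n$ with $\ell_j(x_i)=\delta_{ij}$. Each is a limit of members of $\mathcal H_s$, by Lemma 3(c) with its degree in place of $p$. Hence the evaluation map $A:\mathcal H_s\to\mathbb R^n$, $Af=f(X)$, is onto for small $s$. Then $K_s=AA^*$ is invertible, and the least-norm solution of $Af=y$ is $A^*K_s^{-1}y$. Therefore

$$
F_s(y)=\min\{N_s(f):f\in\mathcal H_s,\ f(X)=y\}. \tag{4}
$$

For property 1, let $y_s\to y$. We may assume that $\gamma=\liminf F_s(y_s)$ is finite, and pass to a sequence along which $F_s(y_s)\to\gamma$. Let $f_s$ attain (4) for $y_s$. By Lemma 3(b), $(Tf_s)(X)\to y$. Evaluation on $X$ is a linear isomorphism from $\mathcal P$ onto a closed subspace of $\mathbb R^n$, so $Tf_s$ tends to some $q\in\mathcal P$ with $q(X)=y$. By Lemma 3(a),

$$
\gamma=\lim N_s(f_s)\ge\lim R_s(Tf_s)=R_0(q)=F(y).
$$

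Property 2 is trivial if $F(y)=\infty$. If $y=q(X)$ with $q\in\mathcal P$, take $y_s=(L_sq)(X)$. By Lemma 3(c) and (4), $y_s\to y$ and $F_s(y_s)\le N_s(L_sq)\to F(y)$. ■

This contains Theorem 12 of LR. They list the multi-indices $I_0,I_1,\dots$ by nondecreasing degree and assume that the first $n$ monomials are linearly independent on $X$ (*genericity*), with $p<|I_{n-1}|$. The span of those monomials then contains $\mathcal P$, so $X$ is unisolvent. Their limit is $R_p^\kappa$ evaluated at the interpolant of $y$ from that span, which is $F(y)$.

## 5. The Limiting Regularized Solution

For the second part we need neither Theorem 5 nor unisolvence. The objective (1) and the limiting objective are

$$
\begin{aligned}
G_s(f)&=\mu N_s(f)+V(f(X)), && f\in\mathcal H_s,\\
G_0(q)&=\mu R_0(q)+V(q(X)), && q\in\mathcal P .
\end{aligned}
$$

For $s>0$, $G_s$ is continuous and strongly convex, so it has a unique minimizer $\dot f_s$.

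**Theorem 6** *If $G_0$ has a unique minimizer $\dot q$, then $\dot f_s\to\dot q$ uniformly on bounded subsets of $\mathbb R^d$.*

**Proof** Let $h_s$ be any point of the segment from $L_s\dot q$ to $\dot f_s$. Convexity, the optimality of $\dot f_s$ and Lemma 3(c) give

$$
G_s(h_s)\le G_s(L_s\dot q)\to G_0(\dot q). \tag{5}
$$

As $V$ is bounded below, $N_s(h_s)$ stays bounded, and so $h_s-Th_s\to0$ by Lemma 3(b). This applies in particular to $h_s=\dot f_s$, so it remains to show that $T\dot f_s\to\dot q$.

Suppose instead that $\|T\dot f_s-\dot q\|\ge\delta>0$ along a sequence. Since $TL_s\dot q=\dot q$, we can choose $h_s$ on the segment with $\|Th_s-\dot q\|=\delta$. Along a subsequence, $Th_s$ tends to some $q\in\mathcal P$ with $q\ne\dot q$, and then $h_s(X)\to q(X)$. By Lemma 3(a) and (5),

$$
G_0(q)=\lim\big[\mu R_s(Th_s)+V(h_s(X))\big]\le\limsup G_s(h_s)\le G_0(\dot q).
$$

This contradicts the uniqueness of $\dot q$. ■

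Evaluating at a test point $x_0$ gives Theorem 14 of LR, which also assumes that the limiting minimizer is unique. Their further hypotheses, that $X$ together with $x_0$ is generic and that $p<|I_{n-1}|$, have not been used.

## 6. Prior Work

With the proof complete, we can compare it with its predecessors.

The limit theorem, the notion of a valid kernel and the penalty $R_p^\kappa$ belong to LR. The scaling factors $s^{p-|I|}$ also occur in their proof. There they act on the coefficients of a polynomial interpolating all $n$ values, so negative exponents appear. LR factor $K_s$ through an infinite Vandermonde matrix and compute epi-limits of divergent block quadratic forms (their Lemma 9 and Corollary 10). They identify the result by nested block inversion (Lemmas 15 and 16). They then adjoin the test point to the problem (Theorem 2 and Corollary 3) and apply a theorem on minimizers of epi-limits (Theorem 7). Cutting the Taylor series at degree $\lfloor p\rfloor$ removes the divergent terms, and following the function itself removes the separate treatment of test points. Of that chain we retain one block inverse, used only to match notation, and the convexity step in Theorem 6. The latter is a standard device; see Hjort and Pollard (1993).

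For interpolation, the same regime is called the *flat limit* (Driscoll and Fornberg, 2002; Schaback, 2008), and Lee et al. (2014) study it through constrained quadratic optimization. Barthelmé et al. (2023) obtain flat limits of Gaussian process regression from the eigenvalue and eigenvector asymptotics of Barthelmé and Usevich (2021), and outline an extension to non-Gaussian likelihoods. Usevich and Barthelmé (2024) simplify those asymptotics using diagonal scalings, regularized inverses and successive Schur complements. These papers reach questions that we do not, such as predictive variances and kernels of finite smoothness. For the theorem of LR, the argument above shows that no spectral information is needed.

The closest method we know is that of Karvonen and Särkkä (2020). They obtain flat limits of interpolation and cubature by separating low and high degrees in an explicit orthonormal basis, for the Gaussian and related power series kernels. Their damped monomials and tail estimate are forerunners of Lemma 3(c) and 3(b). They do not treat a loss term or the residual penalty. The exact identity in Lemma 3(a) supplies that penalty, and it needs no explicit basis.

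Lemma 1 is a standard construction. Derivatives of a kernel are inner products of derivatives of its feature map (Steinwart and Christmann, 2008, chap. 4), and the case of diagonal $M$ is treated by Zwicknagl (2009).

## 7. A Worked Example

We illustrate the result on a Gaussian problem that can be solved by hand. The Gaussian kernel equals $\sum_J\phi_J(x)\phi_J(x')$, where $\phi_J(x)=x^Je^{-\|x\|^2/2}/\sqrt{J!}$. Hence $M_p=UU^t$, where the columns of $U$ hold the coefficients of $T\phi_J$ for $|J|\le p$. Each $\phi_J$ is $x^J/\sqrt{J!}$ plus terms of higher degree, so $U$ is triangular and invertible, and the kernel is valid. For integer $p$ and $|J|=p$, we have exactly $T\phi_J=x^J/\sqrt{J!}$. It follows that

$$
R_0(q)=\sum_{|I|=p}I!\,q_I^2,
$$

in agreement with Lemma 13 of LR.

Now take $d=1$, the square loss, and the two examples $(-1,-1)$ and $(1,1)$. Solving the $2\times2$ system for the expansion coefficients gives

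$$
\dot f_s(x)=\frac{2e^{-s^2(x^2+1)/2}\sinh(s^2x)}{1-e^{-2s^2}+\mu s^{2p}}
\;\longrightarrow\;
\begin{cases}0,&0\le p<1,\\ 2x/(2+\mu),&p=1,\\ x,&1<p\le2.\end{cases}
$$

In each case the limit is the unique minimizer of $G_0$. For instance, at $p=1$ we have $G_0(q_0+q_1x)=\mu q_1^2+2q_0^2+2(q_1-1)^2$. Theorem 6 covers all three cases, whereas the condition $p<|I_{n-1}|$ admits only the first.

## 8. Discussion

The three kinds of behavior in the limit can be read from the sign of $p-|I|$. Coefficients of degree below $p$ enter $R_s$ with a vanishing weight and become free. Those of degree $p$ enter with weight one and stay penalized. Those of higher degree form a remainder of order $s^{\lfloor p\rfloor+1-p}$ when the cost is bounded, and need not be examined individually. None of this involves the data, which is why Lemma 3 serves for both parts of the theorem.

When $G_0$ has several minimizers, as can happen with the hinge loss on separable data, Theorem 5 still applies to unisolvent data. Theorem 6, like Theorem 14 of LR, does not address that case.
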